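# Large Penalty Parameters in the Augmented Lagrangian-SQP Method: A Uniform Convergence Region and Logarithmic Iteration Counts for a Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

The full-step augmented Lagrangian-SQP method is studied as the penalty parameter $c$ tends to infinity. The problem has one strongly convex equality constraint and a regular minimizer. The method converges on a neighborhood independent of $c$, from which a layer of thickness $O(1/c)$ is removed. The logarithm of the constraint violation asymptotically follows a tent map. A fixed primal tolerance is reached after order $c^{1/3}$ steps in the worst case, but after $O(\log c)$ steps for most starting values, and both orders are sharp. A residual monotonicity test rejects the fast runs, and a fixed relative error in the linearized constraint can destroy them.

**Keywords:** Nonlinear programming, multiplier methods, Newton's method, tent map

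**MSC (2020):** 49M15, 90C55, 37E05

## 1 Introduction

We consider the problem

$$\text{minimize } J(x)\ \text{ subject to }\ e(x)=0 \tag{P}$$

on a real Hilbert space $X$. The augmented Lagrangian-SQP method [6] takes full Newton steps for the optimality system of the augmented Lagrangian, with a fixed penalty parameter $c$. Volkwein and Weiser [10] developed an affine invariant convergence theory for it. One of their two norms exists only if $c$ exceeds an unknown threshold, which suggests taking $c$ large. However, they observe divergence when $c$ is increased, and they recall from [9] that the set of admissible starting values shrinks as $c$ grows.

The last statement concerns the starting values that a local theory can certify. We ask what the iteration itself does when the starting value is kept fixed and $c\to\infty$. For one scalar constraint with coercive second derivative we obtain the following answer.

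- The largest ball of admissible starting values has radius of order $1/c$. Nevertheless, the method converges on a fixed neighborhood minus a layer of thickness $O(1/c)$ (Theorem 3.1).
- Quadratic convergence sets in after $O(c^{1/3})$ steps. Some starting values need this many steps even for a fixed tolerance (Proposition 4.3).
- For most starting values a fixed primal tolerance is reached after $O(\log c)$ steps. This order is sharp (Theorem 5.1, the main result).

The reason is that the iteration becomes chaotic. It alternates between feasibility steps and tangential steps like a sequence of fair coin tosses. Appreciable progress is tied to a run of about $\log_2\log c$ feasibility steps, and the waiting time for such a run is of order $\log c$.

The closest earlier results are the local theories [6, 9, 10]. The benefit of accepting nonmonotone full steps is the idea behind [2, 5]. Iteration counts that grow like a power of the stiffness of a curved valley are reported for damped methods in [1]. Tent maps are known as limits of degenerating rational maps [7], and the family $z^2+t/z^2$ of [4] is a one-dimensional model of our recursion. Bounded distortion and the exclusion of near-critical returns are standard tools of one-dimensional dynamics [3]. For chaos in a scalar Newton iteration see [8]. We know of no earlier $c$-independent region of this kind, and of no result on the typical iteration count.

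Our assumptions do not cover the Burgers problem of [10]. The logarithmic bound is proved for a fixed tolerance, not for the onset of quadratic convergence.

Section 2 analyzes a single step, and section 3 establishes the convergence region. The tent map and the slow orbits appear in section 4. Section 5 contains the proof of the main result. The convergence monitor and inexact solves are treated in section 6, and the last section gives examples.

## 2 The augmented Lagrangian-SQP method

Let $\dim X\ge2$, $e:X\to\mathbb R$, and $L_c(x,\lambda)=J(x)+\lambda e(x)+\frac c2e(x)^2$. Derivatives are taken with respect to $x$ and are regarded as linear or bilinear forms. The following is assumed throughout.

**Assumption 1.**

a) *$J$ and $e$ are of class $C^3$ near $x^*$,*

b) *$e(x^*)=0$, $e'(x^*)\neq0$ and $L_0'(x^*,\lambda^*)=0$,*

c) *$L_0''(x^*,\lambda^*)$ is coercive on $\ker e'(x^*)$,*

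d) *$e''(x^*)$ is coercive on $X$.*

**Algorithm 1.**

a) *Choose $(x^0,\lambda^0)$ and $c\ge1$, and put $k=0$.*

b) *Set $\tilde\lambda^k=\lambda^k+ce(x^k)$.*

c) *Determine $(\Delta x,\lambda^{k+1})$ from*
$$L_0''(x^k,\tilde\lambda^k)\Delta x+\lambda^{k+1}e'(x^k)=-J'(x^k),\qquad e'(x^k)\Delta x=-e(x^k).\tag{2.1}$$

d) *Set $x^{k+1}=x^k+\Delta x$, increase $k$ and return to* b).

We normalize $x^*=0$ and $J(0)=0$. Unless stated otherwise, constants $C$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on (P). Within one step we omit the argument $x$ and mark new values by $+$. Put

$$f=J+\lambda^*e,\qquad H=f'',\qquad Q=e'',\qquad \nu=\tilde\lambda-\lambda^*,\qquad m=1+\nu.$$

Let $n=n(x)$ be the vector with $e'n=1$ that is $Q$-orthogonal to $\ker e'$, and let $a=Q(n,n)\asymp1$. Let $g=g(x)$ be the linear form that equals $f'-eH(n,\cdot)$ on $\ker e'$ and vanishes on $n$.

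By c) and d) there are $\underline\nu\in(0,\frac12]$ and $\bar\nu\ge2$ such that, for $x$ near $0$ and on $\ker e'(x)$,

$$\tfrac12H+\nu Q\gtrsim m\quad(\nu\ge-\underline\nu),\qquad -(H+\nu Q)\gtrsim|m|\quad(\nu\le-\bar\nu).\tag{2.2}$$

In both ranges $|m|\ge\frac12$, and $(H+\nu Q)/m$ is uniformly bounded and coercive on $\ker e'$.

**Lemma 2.1.** *Let $x$ be near $0$ and $\nu\notin(-\bar\nu,-\underline\nu)$. Then* (2.1) *is uniquely solvable, and $\Delta x=-en+v$, where $v\in\ker e'$ satisfies $(H+\nu Q)(v,\cdot)=-g$ on $\ker e'$. With $d=|e|+\|v\|\asymp\|\Delta x\|$ we have*

$$\|v\|\asymp\|g\|/|m|\lesssim\|x\|/|m|\lesssim d\lesssim\|x\|,\tag{2.3}$$

$$e^+=\tfrac12\big(ae^2+Q(v,v)\big)(1+O(d))\asymp d^2,\tag{2.4}$$

$$m^+=ce^++aem+b,\qquad b=1-ae-f'n-H(\Delta x,n)=1+O(\|x\|).\tag{2.5}$$

*Proof.* The first equation of (2.1) reads
$$(H+\nu Q)\Delta x+(\lambda^+-\lambda^*)e'=-f'.$$
Testing with $\ker e'$ gives the equation for $v$, and testing with $n$ gives (2.5). The second equation implies

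$$e^+=\int_0^1(1-t)\,e''(x+t\Delta x)(\Delta x,\Delta x)\,dt,\tag{2.6}$$

which gives (2.4).

The $C^1$ map $x\mapsto(g,e)$ vanishes at $0$. Its derivative there sends $\tau+tn$, with $\tau\in\ker e'$, to $(H(\tau,\cdot)|_{\ker e'},t)$, and is bounded below by c). Hence $\|g\|+|e|\asymp\|x\|$, and (2.3) follows from (2.2). □

## 3 A convergence region independent of $c$

For $r,K>0$ define
$$U=\{(x,\lambda):\|x\|<r,\ |\lambda-\lambda^*|<r\},\qquad U_c=\{(x,\lambda)\in U:\ ce(x)\notin[-K,-1/K]\}.$$
The radius $r$ will be reduced finitely many times in this paper, each time depending only on (P).

**Theorem 3.1.** *There are $r,K,C>0$ such that, for every $c\ge1$ and $(x^0,\lambda^0)\in U_c$, Algorithm* 1 *is well defined and $\|x^k\|\le C\|x^0\|$ for all $k$. Moreover, for some $k_0\le C(1+c\|x^0\|^2)^{1/3}$,*
$$\sqrt c\,\|x^{k_0+j}\|+|\lambda^{k_0+j}-\lambda^*|\le C\,2^{-2^j}\qquad\text{for all }j\ge0.$$

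The proof uses a descent function that does not involve $c$.

**Lemma 3.2.** *There is $\theta>0$ such that $\Phi=f+\theta e$ satisfies*
$$\Phi\asymp\|x\|^2+e,\qquad \Phi-\Phi^+\gtrsim e+\Phi/m$$
*whenever $x$ is near $0$, $e\ge0$ and $\nu\ge-\underline\nu$.*

*Proof.* By c), $f\ge\|x\|^2/C-Ce\|x\|$. This gives the first claim for any fixed $\theta$, in a small enough neighborhood.

Taylor's formula and $gv=-(H+\nu Q)(v,v)$ yield
$$f^+-f=-(\tfrac12H+\nu Q)(v,v)+O\big(\|x\|(e+\|v\|^2)\big).$$
Also $e^+-e\le-e+C(e^2+\|v\|^2)$. We use (2.2) and choose first $\theta$ and then the neighborhood small. This gives
$$\Phi-\Phi^+\gtrsim e+m\|v\|^2\asymp e+\|g\|^2/m.$$
Since $\|g\|^2+e\asymp\Phi$ and $m\ge\frac12$, the second claim follows. □

*Proof of Theorem 3.1.* Take $K=\max\{2/\underline\nu,\bar\nu+1\}$ and $r\le\underline\nu/2$. Then Lemma 2.1 applies to the first step. We have $e_0m_0\ge0$ unless $-1/K<ce_0<0$, and in that case $e_0m_0=O(r)$. Hence $m_1\ge ce_1+1-O(r)$, $e_1\ge0$ and $\Phi_1\lesssim\|x^0\|^2$. For small $r$, Lemmas 2.1 and 3.2 give inductively

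$$e_k\ge0,\qquad m_k\ge ce_k+1-\underline\nu,\qquad \|x^k\|^2\lesssim\Phi_k\le\Phi_1\qquad(k\ge1).\tag{3.1}$$

To count the steps, put $w_k=m_k+ce_k$ and $B=1+c\|x^0\|^2$. By (2.3)–(2.5), $w_1\lesssim B$ and

$$w_{k+1}\le\tfrac12w_k+2+Cc\Phi_k/m_k^2.\tag{3.2}$$

In particular $w_k\lesssim B$ for all $k\geq 1$.

Let $k_1\ge1$ be the first index with $c\Phi_k<1$. For $1\le k<k_1$ put $M_k=C_1(c\Phi_k)^{1/3}$. If $C_1$ is large, then (3.2) and $w_k\ge m_k$ give
$$\frac{w_{k+1}}{w_k}\le\frac12+\frac18\frac{M_k}{m_k}+\frac18\Big(\frac{M_k}{m_k}\Big)^3\le\frac34\exp\Big(\frac{3M_k}{m_k}\Big).$$
By Lemma 3.2,
$$\sum_{1\le k<k_1}\frac{M_k}{m_k}\lesssim c^{1/3}\sum_{1\le k<k_1}\frac{\Phi_k-\Phi_{k+1}}{\Phi_k^{2/3}}\le3(c\Phi_1)^{1/3}.$$
Multiplying the ratios and using $w_k\ge\frac12$, we obtain $k_1\lesssim B^{1/3}$.

After $O(1+\log B)$ further steps, (3.2) gives $w_k\lesssim1$. From then on $\Phi_k$ decreases by a fixed factor in each step, and $|\nu_{k+1}|\lesssim c\|x^k\|^2+\|x^k\|$. After boundedly many more steps, $\eta_k=\sqrt c\|x^k\|+|\nu_k|$ is therefore below any prescribed constant.

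Finally, (2.1) implies
$$(H+\nu Q)x^++(\lambda^+-\lambda^*)e'=O\big(\|x\|(\|x\|+|\nu|)\big),\qquad e'x^+=O(\|x\|^2).$$
This system is uniformly invertible for $|\nu|\le\underline\nu$. Hence $\sqrt c\|x^+\|+|\lambda^+-\lambda^*|\lesssim\eta^2$. Since also $ce^+\lesssim\eta^2$, we get $\eta^+\lesssim\eta^2$, and the claim follows. □

**Remark 3.3.** The layer cannot be omitted. Let $c$ be large, $\lambda=\lambda^*$ and $x=tn(0)$ with $t<0$. As $ce(x)$ decreases from $0$ to $-K$, the form $H+\nu Q$ on $\ker e'$ changes from coercive to negative. Where coercivity is first lost, (2.1) is singular. The largest ball of admissible starting values around $(x^*,\lambda^*)$ thus has radius of order $1/c$. In finite dimensions, however, $U_c$ fills the fraction $1-O(1/c)$ of $U$. ◊

## 4 The tent map

We fix a tolerance $\varepsilon\in(0,r)$ and, for starting values in $U_c$, put
$$N=\min\{k:\|x^k\|\le\varepsilon\}.$$
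Section 3 gives

$$|m_k|\lesssim c,\qquad\sum_{k\ge1}e_k\lesssim1,\qquad\sum_{1\le k<N}1/m_k\lesssim\varepsilon^{-2}.\tag{4.1}$$

For small $r$ we have $e_{k+1}\le\frac34d_k$. Summing the step lengths, we find a constant $K_1$ with

$$h:=\|x^0\|-\varepsilon-K_1|e(x^0)|\le K_1\sum_{k<N}\|v_k\|.\tag{4.2}$$

We call $x^0$ *remote* if $h>0$. From a remote point, restoring feasibility does not suffice to reach the tolerance.

Step $k$ has type $\mathsf R$ (restoration) if $e_km_k\ge1$, and type $\mathsf T$ (tangential) otherwise. Let $j_k$ be the number of consecutive $\mathsf R$-steps immediately preceding time $k$, and put $\ell=\lceil\log_2\log c\rceil$.

**Lemma 4.1.** a) *In an $\mathsf R$-step, $d\lesssim|e|$ and $e^+\le|e|/2$.*

b) *For $c\ge c_0(\varepsilon)$, the steps $k<N$ contain no $\ell$ consecutive $\mathsf R$-steps.*

c) *$|m_k|\lesssim3^{j_k}(1+c|e_k|)$.*

*Proof.* In an $\mathsf R$-step $\|v\|\lesssim1/|m|\le|e|$, so that $e^+\le C_0e^2$. For small $r$ we have $C_0|e_k|\le\exp(-3)$ for all $k$. This proves a).

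After $\ell$ such steps, $C_0e\le\exp(-3\cdot2^\ell)\le c^{-3}$. But (2.3), (2.4) and (4.1) give $e_{k+1}\gtrsim\varepsilon^2c^{-2}$ for $k<N$. This proves b).

The ratio $\varrho=|m|/(1+c|e|)$ is bounded at time $0$ and, by (2.5), after each $\mathsf T$-step. In every step $ae^2\le\frac52e^+$, so (2.5) gives $\varrho^+\le2+\frac52\varrho$. This proves c). □

**Proposition 4.2.** *Write $e_k=c^{-u_k}$. For $c\ge c_0(\varepsilon)$ and $1\le k<N$,*
$$\big|u_{k+1}-2\min\{u_k,\max\{1-u_k,0\}\}\big|\le C_\varepsilon\frac{\log\log c}{\log c}.$$

*Proof.* By (2.3) and (2.4), $e_{k+1}$ is comparable to $(e_k+1/m_k)^2$, with constants depending on $\varepsilon$. By (3.1) and Lemma 4.1,
$$1+ce_k\lesssim m_k\lesssim(\log c)^2(1+ce_k).$$
Now take logarithms. □

The unstable fixed point $u=\frac23$ of this tent map produces the worst case.

**Proposition 4.3.** *Let $e(p)=0$, $\varepsilon<\|p\|<r$ and $|\lambda^0-\lambda^*|<r$. For every large $c$ there is $x^0=p+O(c^{-2/3})$ with $e(x^0)>0$ and $N\gtrsim c^{1/3}$. The constants depend on $p$ and $\varepsilon$.*

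*Proof.* Put $y_k=c^{-1/3}m_k$ and fix $A>1$. Suppose that $\|x^k\|>\varepsilon$, $e_k\geq0$ and $y_k\in[1/A,A]$. For large $c$ we have $e_k\le m_k/c\le1/m_k$. Hence $d_k=O(Ac^{-1/3})$, and Lemma 2.1 gives
$$C_\varepsilon^{-1}y_k^{-2}\le y_{k+1}\le C_\varepsilon y_k^{-2},$$
where $C_\varepsilon>1$ does not depend on $A$. Choose $A=C_\varepsilon$. Then $y_k=1/A$ implies $y_{k+1}\ge A$, and $y_k=A$ implies $y_{k+1}\le1/A$.

Take $x^0=p+tn(p)$. Some compact interval of positive $t=O(c^{-2/3})$ is mapped by $y_0$ onto $[1/A,A]$. The intermediate value theorem gives nested compact subintervals mapped onto $[1/A,A]$ by $y_1,y_2,\dots$. This construction continues as long as $\|x^k\|>\varepsilon$ on the current interval. Since all steps have length $O(c^{-1/3})$, it continues for at least a constant multiple of $c^{1/3}$ steps. □

## 5 The typical number of iterations

Fix $\lambda^0$ with $|\lambda^0-\lambda^*|<r$. Fix also a compact segment $x^0(s)=p+sn(0)$, $s\in I_0$, on which $\|x^0\|<r$ and $e\ne0$. For large $c$ these starting values lie in $U_c$. We write $|\cdot|$ for Lebesgue measure in $s$.

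**Theorem 5.1.** *Let Assumption* 1 *hold and let $r$ be sufficiently small, depending only on* (P). *For every such segment and every fixed $\varepsilon\in(0,r)$,*
$$\lim_{t\to\infty}\ \limsup_{c\to\infty}\ \big|\{s\in I_0:N>t\log c\}\big|=0.$$
*If all points of the segment are remote, there is also a constant $C'$ such that*
$$\limsup_{c\to\infty}\ \big|\{s\in I_0:N\le t\log c\}\big|\le C't\qquad\text{for all }t>0.$$

**Corollary 5.2.** *Let $\dim X<\infty$, and draw $(x^0,\lambda^0)$ from a fixed probability density on $U$. Put $N=\infty$ outside $U_c$. Then $N/\log c$ is bounded in probability as $c\to\infty$. If $x^0$ is almost surely remote, the same holds for $(\log c)/N$.*

*Proof.* Inside the ball, $e$ is strictly monotone on lines parallel to $n(0)$, and the remote points form an open set. Exhaust each line, up to a null set, by segments as above. Then apply Fubini's theorem and dominated convergence. □

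For the proof of the theorem we follow intervals of parameters $s$ through the iteration. Below, $o(1)$ refers to $c\to\infty$ and is uniform in $s$, $k$ and the interval considered.

### 5.1 Differentiating one step

For large $c$ the iterates are $C^1$ in $s$, and $e_km_k>0$ for all $k$. A dot denotes $d/ds$. We put
$$E=\frac{\dot e}{e},\qquad S=\frac{\dot m}{m},\qquad\xi=\|\dot x\|,\qquad\sigma=\frac1{|m|},\qquad D=|eE|+\|v\||S|,$$
$$\chi=\frac{ae^2}{ae^2+Q(v,v)}\in(0,1],\qquad\omega=\frac{aem}{m^+}\in(0,1).$$

**Lemma 5.3.** *There is a number $\vartheta\asymp1$ with $\vartheta=1+O(\sigma)$ such that*

$$E^+=2\chi E-2(1-\chi)\vartheta S+O\big(D+(1+\sigma/d)\xi\big),\tag{5.1}$$

$$S^+-E^+=\omega(E+S-E^+)-b\sigma^+E^++O(D+\xi),\tag{5.2}$$

$$\xi^+\le\big(1+C(|e|+\sigma)\big)\xi+CD.\tag{5.3}$$

*Proof.* The vector $mv$ solves a uniformly invertible saddle point system whose data have bounded $x$-derivatives. Hence $\partial_xv=O(\sigma)$. Moreover $m\,\partial_mv=-Wv$, where $W$ is defined on $\ker e'$ by $(H+\nu Q)(W\tau,\cdot)=mQ(\tau,\cdot)$. The operator $W$ is $Q$-selfadjoint, uniformly positive and bounded, and $W=I+O(\sigma)$. Thus
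$$\tfrac{d}{ds}\Delta x=-eEn-SWv+O\big((|e|+\sigma)\xi\big),$$
which gives (5.3).

Put $\vartheta=Q(v,Wv)/Q(v,v)$, with $\vartheta=1$ if $v=0$. Differentiating (2.6) and (2.5) yields

$$\begin{aligned}\dot e^+&=ae^2E-\vartheta Q(v,v)S+O\big(d^2(D+\xi)+d\sigma\xi\big),\\ \dot m^+&=c\dot e^++aem\big(E+S+O(\xi)\big)+O(D+\xi).\end{aligned}\tag{5.4}$$

We divide by (2.4) and (2.5), respectively. The factor $1+O(d)$ in (2.4) contributes $O(D)$, because $d\chi\lesssim|e|$ and $d(1-\chi)\lesssim\|v\|$. □

We use two weights: $\gamma=\|x\|$, and, for $\mathsf R$-steps only, $\gamma=1$. In both cases $\gamma\le1$ and $\gamma\sigma\lesssim d$. Define
$$\zeta=\frac{|S-E|+A\xi/\gamma}{|E|},\qquad\beta=\sigma+\sigma^++\frac d\gamma+\min\{1-\chi,\ \chi+\omega\}.$$
A bound on $\zeta$ is understood to include $E\neq0$.

**Lemma 5.4.** *There are constants $A\ge1$ and $\bar\zeta,\bar\beta\in(0,\frac14]$ such that $\zeta\le\bar\zeta$ and $\beta\le\bar\beta$ imply*
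$$|E^+|=2|E|\big(1+O(\zeta+\beta)\big)\ge\tfrac32|E|,\qquad\zeta^+\le\tfrac34\zeta+C\beta\le\bar\zeta.$$
*The sign of $E$ is preserved if $\chi>\frac12$ and reversed otherwise.*

*Proof.* We have $|S|\le2|E|$, $D\le2\beta\gamma|E|$ and $\gamma^+\ge(1-C\beta)\gamma$. Put $R=\beta|E|+\xi/\gamma$.

If $1-\chi\le\beta$, then (5.1) gives $E^+=2E+O(R)$. If $\chi+\omega\le\beta$, it gives $E^+=-2S+O(R)$. In either case (5.2) and (5.3) give
$$|S^+-E^+|\le|S-E|+C_1R,\qquad\xi^+/\gamma^+\le\xi/\gamma+C\beta|E|,$$
with $C_1\ge1$ independent of $A$. For $A=10C_1$ the numerator of $\zeta^+$ is at most $(1.1\,\zeta+C\beta)|E|$. It remains to choose first $\bar\zeta$ and then $\bar\beta$ small. □

### 5.2 Regular intervals

Let $\Lambda$ be a large constant. An interval $I\subset I_0$ is *regular at time $k\ge1$* if, throughout $I$,
$$m_k\ge\Lambda,\qquad e_k\le\|x^k\|/\Lambda,\qquad\zeta_k\le\bar\zeta\ \text{ for the weight }\gamma=\|x\|.$$
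On such an interval $E_k$ and $S_k$ have the same sign. Hence $e_k$, $m_k$ and $e_km_k$ are strictly monotone. The two *children* of $I$ are the subsets on which $m_{k+1}\ge\Lambda$ and step $k$ has type $\mathsf R$ or $\mathsf T$, respectively. *Descendants* are obtained by taking children zero or more times.

**Lemma 5.5.** *For a suitable $\Lambda$, depending only on* (P), *the nonempty children are intervals that are regular at time $k+1$. On them*

$$\beta_k\lesssim e_k/\|x^k\|+\sigma_k+\sigma_{k+1}.\tag{5.5}$$

*If $s$ lies in a descendant at time $k'<N(s)$, then $|E_{k'}(s)|\ge2^{k'-k}|E_k(s)|/C_\varepsilon$.*

*Proof.* We have $d/\|x\|\lesssim e/\|x\|+\sigma$ and $ce\le m$. In an $\mathsf R$-step $m^+\lesssim em$, so
$$1-\chi\lesssim(em)^{-2}\lesssim\sigma^+.$$
In a $\mathsf T$-step $\omega\lesssim\sigma^+$ and $ce^+\ge m^+-C\ge m^+/2$, so
$$\chi\lesssim ce^2/m^+\le\sigma^+.$$
This proves (5.5). For large $\Lambda$, Lemma 5.4 applies, and $e^+\le C\|x\|^2/\Lambda^2\le\|x^+\|/\Lambda$.

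Each type occupies a subinterval of $I$, since $em$ is monotone. On this subinterval $\dot m^+$ has one fixed sign wherever $m^+\ge\Lambda$, by Lemma 5.4. Hence each child is an interval.

Before time $N$, the sum of the $\beta$'s is at most $C_\varepsilon$, by (4.1) and (5.5). Lemma 5.4 then bounds the sum of the $\zeta$'s as well. Multiplying the expansion factors proves the last claim. □

A *$\kappa$-root* is a regular interval on which $e\ge\kappa$.

**Lemma 5.6.** *Suppose that on an interval $I$ we have $|e_k|\ge\kappa$, and $\zeta_k\le\bar\zeta$ for the weight $1$. There are $i\ge1$ and $\kappa',C'>0$, depending only on $\kappa$ and $\varepsilon$, such that the following holds for large $c$. The next $i$ steps have type $\mathsf R$, $|E_{k+i}|\ge|E_k|$, and $I\cap\{N>k+i\}$ is covered by at most $C'$ subintervals that are $\kappa'$-roots at time $k+i$.*

*Proof.* Fix $i$. Since $e^+\gtrsim e^2$, there is $\kappa'>0$ with $|e_{k+l}|\ge\kappa'$ and $|m_{k+l}|\ge c\kappa'/2$ for $0\le l\le i$. For large $c$ these steps therefore have type $\mathsf R$, and $1-\chi=o(1)$. By Lemma 4.1 a), $\beta_{k+l}\le Cr2^{-l}+o(1)$. For small $r$, Lemma 5.4 applies and gives $|E_{k+i}|\ge|E_k|$ and $\zeta_{k+i}\le C(3/4)^i+o(1)$.

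Choose $i$ so large that $\zeta_{k+i}\le\bar\zeta\varepsilon/2$ and $e_{k+i}\le\varepsilon/(2\Lambda)$. Since $e_{k+i}$ is monotone, the curve $x^{k+i}(I)$ has length at most $\int_I|E_{k+i}|\,ds\le\log(1/\kappa')$. Cut it into pieces of length at most $\varepsilon/2$, and keep those that meet $\{\|x\|>\varepsilon\}$. On these pieces $\|x\|\ge\varepsilon/2$, so they are regular. □

The roots used below all come from this lemma, applied at time $0$ or directly after a $\mathsf T$-step. Thus $j_k=i$ on a root, and $j_k$ is constant on each descendant $I$. We write $k(I)$ for the time of $I$ and $j(I)$ for this constant. We call $I$ *active* if it contains a point with $N>k(I)$.

**Lemma 5.7.** *For a $\kappa$-root at time $k$ and large $c$ there is $\ell_0\ge\ell-C(\kappa)$ such that, for $0\le l\le\ell_0$, we have $m_{k+l}\ge c^{3/4}$ and step $k+l$ has type $\mathsf R$. The active descendants satisfy*
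$$\sum_{j(I)=j}2^{-k(I)}\le C(\kappa,i)\,2^{-k-j}\qquad\text{for all }j\ge0.$$

*Proof.* From $e^+\gtrsim e^2$ we get $e_{k+l}\ge\kappa_1^{2^l}$ with $\kappa_1=\kappa_1(\kappa)>0$. Hence $e_{k+l}\ge c^{-1/4}$ for $l\le\ell_0:=\ell-C(\kappa)$. The first claim follows from $m\ge ce$.

A descendant is determined by the word of step types since the root. Give a word of length $l$ the weight $2^{-l}$. Among the words without $\mathsf T$, only $\mathsf R^{j-i}$ can give $j(I)=j$, and its weight is $2^{i-j}$.

By Lemma 4.1 b), every other relevant word consists of three parts:

- a block $\mathsf R^l\mathsf T$ with $l\ge\ell_0$,
- a possibly empty string of blocks $\mathsf R^l\mathsf T$ with $l<\ell$,
- the ending $\mathsf R^j$.

The initial blocks have total weight at most $2^{-\ell_0}$. The middle blocks have total weight $1-2^{-\ell}$, so their strings have total weight $2^\ell$. The sum is therefore at most $2^{\ell-\ell_0-j}$. □

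### 5.3 Passage through the top of the tent

An orbit leaves the descendants of a root when $m$ falls below $\Lambda$. For a descendant $I$ of a $\kappa$-root put $k=k(I)$ and
$$P(I)=\{s\in I:N>k,\ m_{k+1}<\Lambda\},\qquad y=\log(m_k/\sqrt c).$$
The function $y$ is a coordinate on $I$.

**Lemma 5.8.** a) *On $P(I)$ we have $|y|\le C_\varepsilon+j(I)$.*

b) *Fix $j^*$ and $\eta>0$. There is $\kappa''>0$ such that, for large $c$ and every such $I$ with $j(I)\le j^*$, the following holds for some $y_0\in\mathbb R$. The set $P(I)\cap\{|y-y_0|\ge\eta\}$ is covered by two subintervals of $I$ on which step $k+1$ has type $\mathsf T$ and*
$$e_{k+2}\ge\kappa'',\qquad|E_{k+2}|\ge\kappa''|E_k|,\qquad\zeta_{k+2}\le\bar\zeta\ \text{ for the weight }1.$$

*Proof.* a) On $P(I)$, (2.4) and (2.5) give $cd^2\lesssim1$ and $em\lesssim1$. The first bound and (2.3) yield $m\gtrsim\varepsilon\sqrt c$. The second, with Lemma 4.1 c) and (4.1), yields $m^2\lesssim3^{j(I)}(m+cem)\lesssim3^{j(I)}c$.

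b) Here implied constants may depend on $\varepsilon,\kappa,j^*,\eta$. Assume $P(I)\ne\emptyset$ and let $I'=I\cap\{|y|\le C_\varepsilon+j^*\}$. By regularity, the $y$-derivatives of $\log\|x\|$ and $\log e$ are bounded by $2$ in modulus. Comparison with a point of $P(I)$ shows that at time $k$, throughout $I'$,
$$\|x\|\asymp1,\qquad e=O(c^{-1/2}),\qquad d\asymp\sigma\asymp c^{-1/2}.$$

We first show that $\zeta_k=o(1)$. Going backwards with $e_{k-l}\le d_{k-l}\lesssim e_{k-l+1}^{1/2}$, we get $d_{k-l}=o(1)$ for each fixed $l$. In particular, the root lies more than $l$ steps back when $c$ is large. By (2.3), $\|x^{k-l}\|$ is bounded away from zero and $\sigma_{k-l}=o(1)$. Thus $\beta_{k-l}=o(1)$ by (5.5). Lemma 5.4 gives $\zeta_k\le(3/4)^l+o(1)$ for every $l$, as required.

It follows that $x$, $mv$ and $\log(e/m)$ are constant on $I'$ up to $o(1)$. Inserting this into (5.4), we find
$$\frac{dm_{k+1}}{dy}=cae^2+2aem-cQ(v,v)+o(1)=\alpha_+\exp(2y)-\alpha_-\exp(-2y)+o(1).$$
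Here $\alpha_+>0$ and $\alpha_-\asymp\|g\|^2\asymp1$ are constant on $I'$. Let $y_0$ be the zero of the main term. That term then equals
$$\alpha_-\exp(-2y)\big(\exp(4(y-y_0))-1\big),$$
so it is bounded away from zero on the at most two intervals $I'\cap\{|y-y_0|\ge\eta\}$.

On these intervals Lemmas 2.1 and 5.3 give
$$m_{k+1}\asymp1,\qquad e_{k+1}=O(1/c),\qquad d_{k+1}\asymp1,$$
$$|S_{k+1}|\gtrsim|E_k|\gtrsim|E_{k+1}|,\qquad\xi_{k+1}=o(|E_k|).$$
Hence step $k+1$ has type $\mathsf T$ and $e_{k+2}\asymp1$. In this step $\chi$, $\omega$ and $\sigma^+$ are $o(1)$, and $\|v\|\le Cr$. Now (5.1)–(5.3) yield
$$|E_{k+2}+2\vartheta S_{k+1}|+|S_{k+2}-E_{k+2}|+\xi_{k+2}\le(Cr+o(1))\,|S_{k+1}|.$$
In this inequality $C$ and the lower bound for $\vartheta$ depend only on (P). The claim follows for small $r$. □

### 5.4 Proof of Theorem 5.1

Constants may now depend on $\varepsilon$ and the segment, but never on $c$. By (4.1), each orbit has at most $\bar q=\bar q(\varepsilon)$ indices $1\le k<N$ with $m_k<\Lambda$.

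*Upper bound.* Fix $\delta>0$. We construct families $\mathcal G_0,\dots,\mathcal G_{\bar q}$ of active regular intervals and constants $C_q$, which may depend on $\delta$, such that

$$|E_{k(I)}|\ge2^{k(I)}/C_q\ \text{ on }I\cap\{N>k(I)\}\quad(I\in\mathcal G_q),\qquad\sum_{I\in\mathcal G_q,\ j(I)=j}2^{-k(I)}\le C_q2^{-j}.\tag{5.6}$$

Since $m_k$ is monotone on $I$, the first property implies, for $k=k(I)$ and every measurable $Y\subset\mathbb R$,

$$\big|\{s\in I:N>k,\ \log m_k\in Y\}\big|\le2C_q2^{-k}|Y|.\tag{5.7}$$

At time $0$ we have $E=(1+O(r))/e$, $S=E(1+o(1))$ and $\xi=\|n(0)\|$. Thus $\zeta\le O(r)+o(1)\le\bar\zeta$ for the weight $1$, where the $O(r)$ depends only on (P). Apply Lemma 5.6 to $I_0$, and let $\mathcal G_0$ consist of the active descendants of the resulting roots. Lemmas 5.5 and 5.7 give (5.6).

Given $\mathcal G_q$, we discard $P(I)$ if $j(I)>j^*$, and $P(I)\cap\{|y-y_0|<\eta\}$ otherwise. By Lemma 5.8 a), (5.6) and (5.7), the discarded set $B_q$ satisfies
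$$|B_q|\le4C_q^2\sum_{j>j^*}(C_\varepsilon+j)2^{-j}+8C_q^2\eta.$$
Choose $j^*$ and $\eta$, depending on $q$, so that $|B_q|\le\delta/(\bar q+1)$.

To the remaining parts of the sets $P(I)$ we apply Lemma 5.8 b) and then Lemma 5.6. Each $I$ produces boundedly many roots, boundedly many steps later, and $|E|$ loses at most a bounded factor. By (5.6), the sum of $2^{-k}$ over all new roots is bounded. Let $\mathcal G_{q+1}$ consist of their active descendants. Lemmas 5.5 and 5.7 again give (5.6).

Let $s\notin B:=\bigcup_qB_q$. Each change of family along its orbit requires a new index with $m_k<\Lambda$, so $\mathcal G_0,\dots,\mathcal G_{\bar q}$ suffice before time $N$. Apart from boundedly many transitional times, $s$ therefore lies at each time $k<N$ in a member $I$ of these families with $k(I)=k$. On regular intervals $0\le\log m_k\le\log c+C$. Hence (5.6) and (5.7) give
$$\int_{I_0\setminus B}N\,ds\le C(\delta)+\sum_q\sum_{I\in\mathcal G_q}\big|I\cap\{N>k(I)\}\big|\le C'(\delta)\log c.$$
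By Markov's inequality, $|\{N>t\log c\}|\le\delta+C'(\delta)/t$ for large $c$. Since $\delta$ was arbitrary, the first claim follows.

*Lower bound.* Only $\mathcal G_0$ is needed. Its roots have a common time $i$. Put $k_1=i+\ell_0$, so that $2^{k_1}\asymp\log c$. By Lemma 5.7 and the proof of Lemma 5.6, $P(I)=\emptyset$ for $k(I)<k_1$, and $\sum_{k<\min\{N,k_1\}}\sigma_k=o(1)$.

For $k\ge k_1$ the first $k_1$ step types are prescribed. Hence there are $O(2^k/\log c)$ intervals at time $k$. Of these, $O(2^{k-j}/\log c)$ have $j(I)=j<k$, and $O(1)$ have $j(I)=k$. Let $P$ be the union of the sets $P(I)$ with $k(I)\le t\log c$. Lemma 5.8 a) and (5.7) give
$$|P|\lesssim t\sum_{j\ge0}(1+j)2^{-j}+\sum_{k\ge k_1}(1+k)2^{-k}\lesssim t+o(1).$$

An orbit with $s\notin P$ lies in a member of $\mathcal G_0$ at every time $k_1\le k<\min\{N,t\log c\}$. By (5.7), $\int_{I\cap\{N>k\}}\sigma_k\,ds\lesssim2^{-k}$. Therefore
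$$\int_{I_0\setminus P}\ \sum_{k<\min\{N,\,t\log c\}}\sigma_k\,ds\lesssim t+o(1).$$
On a remote segment, (4.2) and (2.3) bound $\sum_{k<N}\sigma_k$ below by a positive constant. Markov's inequality proves the second claim. □

**Remark 5.9.** Lemma 2.1 gives $\Phi_{N+1}\lesssim\varepsilon^2$, so $\|x^k\|\le C\varepsilon$ for all $k\ge N$. The constants in Theorem 5.1 depend on $\varepsilon$. We leave open whether the quadratic phase of Theorem 3.1 is also typically reached in $O(\log c)$ steps. ◊

## 6 The convergence monitor and inexact methods

Write $z=(x,\lambda)$ and $F_c(z)=(L_c'(z),e(x))$. The second invariant norm of [10] is
$$\|(\rho_1,\rho_2)\|_z^2=L_c''(z)(\tau,\tau)+\mu^2+\rho_2^2,$$
where $\tau\in\ker e'(x)$ and $\mu\in\mathbb R$ solve $L_c''(z)\tau+\mu e'(x)=\rho_1$. The convergence monitor of [10] accepts a step only if

$$\|F_c(z^{k+1})\|_{z^k}<\|F_c(z^k)\|_{z^k}.\tag{6.1}$$

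**Proposition 6.1.** *Let $(x^0,\lambda^0)\in U$, with $x^0$ remote and $e(x^0)>0$. If* (6.1) *holds in this norm for all $k<N$, then $N\gtrsim hc^{1/3}$.*

*Proof.* On $\ker e'$ we have $L_c''\tau=(H+\nu Q)\tau$. Testing with $\tau$ and $n$ gives $m\|\tau\|^2\asymp L_c''(\tau,\tau)=\rho_1\tau$ and $\mu=\rho_1n-H(\tau,n)$. Hence
$$|\rho_1n|\lesssim\|(\rho_1,\rho_2)\|_z\lesssim\|\rho_1\|+|\rho_2|.$$
Since $F_c=(f'+\nu e',e)$ and $e'(x^{k+1})n(x^k)\ge\frac12$, the test (6.1) implies $m_{k+1}\lesssim m_k$. By Lemma 2.1,
$$c\|v_k\|^3\lesssim m_{k+1}\|v_k\|\lesssim m_k\|v_k\|\lesssim1.$$
Now use (4.2). □

Together with Theorem 5.1, this shows that for large $c$ the monitor declares most runs from such points nonconvergent, although all of them converge.

Next we leave a relative residual in the linearized constraint. The second equation of (2.1) is replaced by

$$e'(x^k)\Delta x=-(1-\delta_k)e(x^k),\qquad0<\delta\le\delta_k\le\tfrac12.\tag{6.2}$$

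**Proposition 6.2.** *Let $(x^0,\lambda^0)\in U$, with $x^0$ remote and $e(x^0)>0$, and let $0<\alpha<\frac13$. There is $\kappa=\kappa(x^0,\varepsilon,\alpha)>0$ such that the iteration with* (6.2) *satisfies*
$$N\ge\kappa\,\delta^{2/3}c^{1/3-\alpha}\qquad\text{for all }c\geq1.$$

*Proof.* Now $\Delta x=-(1-\delta_k)en+v$, and $g$ changes by $O(e)$. The bounds $\|v\|\lesssim\|x\|/m\lesssim d\lesssim\|x\|$ persist, and
$$e^+-\delta_ke\asymp d^2,\qquad m^+=ce^++(1-\delta_k)aem+1+O(\|x\|).$$
The proof of Lemma 3.2 applies with $e^+-e\le-e/2+Cd^2$. Hence $\|x^k\|^2\lesssim r$, $m_k\ge ce_k+\frac12$ and $\sum e_k\lesssim1$. We still have $e^+\le\frac34d$, so (4.2) holds.

Put $\varrho_k=m_k/(1+ce_k^{1-\alpha})$. From $e^2\lesssim e^+$ we get $\varrho_{k+1}\le2+Ce_k^\alpha\varrho_k$. The factor $Ce_k^\alpha$ is bounded, and it exceeds $\frac12$ only boundedly often. Thus $\varrho_k\le C_\alpha$.

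Let $k<N$ and $M=m_{k+1}$. Then $c\delta e_k\le M$ and $c\varepsilon^2/m_k^2\lesssim M$. Since $M/\delta\ge1$, we obtain, with constants depending on $\varepsilon$ and $\alpha$,
$$\sqrt{c/M}\lesssim m_k\lesssim1+c^\alpha(M/\delta)^{1-\alpha}\lesssim c^\alpha M/\delta.$$
Therefore $m_{k+1}\gtrsim\delta^{2/3}c^{1/3-\alpha}$. Also $m_0\ge ce(x^0)$. The claim follows from $\|v_k\|\lesssim1/m_k$ and (4.2). □

A bound on the relative residual alone can thus guarantee a logarithmic count only if it is at most $c^{-1/2+o(1)}$.

## 7 Examples

**Example 7.1 (The circle).** Let $J=-x_1$ and $e=(\|x\|^2-1)/2$ on $\mathbb R^2$. Assumption 1 holds at $x^*=(1,0)$ with $\lambda^*=1$. If $\varphi$ is the polar angle of $x$, Algorithm 1 gives exactly
$$e^+=\frac{e^2}{2(1+2e)}+\frac{\sin^2\varphi}{2\tilde\lambda^2},\qquad\tilde\lambda^+=ce^++\frac{x_1+\tilde\lambda e}{1+2e}.$$
Freezing $\varphi$ and replacing $\tilde\lambda$ by $ce$ leads, for small $e$, to the family $z^2+t/z^2$ mentioned in the introduction. ◊

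**Example 7.2 (Prescribed control energy).** Consider a smooth cost $J(y,u)$, a well-posed linear state equation, and the constraint $\|u\|^2=1$. If $x^0=(y^0,u^0)$ satisfies the state equation, then so do all iterates, and the method reduces to Algorithm 1 on the solution space of that equation. Directions in this space satisfy $\|\delta y\|\lesssim\|\delta u\|$, which gives d). Our results therefore apply at every minimizer satisfying a)–c). ◊

**Example 7.3 (Condition d) cannot be dropped).** The problem $J=x_1^2/2$, $e=(1+x_1)x_2$ satisfies a)–c) at the origin. Fix $x^0$ near $0$ with $x_2^0\neq0$. The tangent $\tau=(1+x_1,-x_2)$ has $Q(\tau,\tau)=-2e\ne0$, and $n=(1+x_1,x_2)/(2e)$. Hence $v\to0$ as $c\to\infty$, and
$$x^1\to\tfrac12\,(x_1^0-1,\ x_2^0).$$
The first step leaves every small neighborhood of the solution, so the uniform bound of Theorem 3.1 fails. ◊
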